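# Self-Concordant Barriers for Quadratic Programs with Hollows

Claude

*Autonomous unpublished manuscript*

**Abstract** Deleting $l$ open ellipsoids ("hollows") from a bounded, quadratically constrained set $\mathcal F\subset\mathbb R^n$ adds $l$ linear constraints to a semidefinite relaxation, and hence adds $l$ to the parameter of the logarithmic barrier. We show that the dependence on $l$ can be removed. If the remaining set $\mathcal G$ is full-dimensional and no point lies in more than $\kappa$ hollows, an explicit self-concordant barrier handles all $l$ constraints with parameter $O(\kappa n)$. This is sharp for $\kappa\le n$: when $\mathcal F$ is a ball, the worst-case optimal barrier parameter of the Shor relaxation of $\mathcal G$ has order $n\min\{\kappa,n\}$. The lower bound also holds for the convex hull of $\{(x,xx^T):x\in\mathcal G\}$ and its extended formulations. We then treat an arbitrary closed convex set without lines. Finitely many non-intersecting linear cuts that leave a nonempty interior increase its optimal barrier parameter by at most an absolute factor, and this factor cannot be less than $3/2$.

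**Keywords** nonconvex quadratic programming · semidefinite programming · convex hull · self-concordant barrier

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 90C51

## 1 Introduction

Let $\mathcal F\subset\mathbb R^n$ be a bounded set defined by finitely many non-strict quadratic inequalities, and let
$$\mathcal E_k:=\{x: g_k(x)\le 0\},\qquad g_k(x):=x^TW_kx+2w_k^Tx+\omega_k\qquad(k=1,\dots,l)$$
be full-dimensional ellipsoids contained in $\mathcal F$. Their interiors are the *hollows*. Put $\mathcal H:=\{x:g_k(x)\ge0\ \forall k\}$ and $\mathcal G:=\mathcal F\cap\mathcal H$. We assume throughout that $\mathcal G$ has nonempty interior. The *overlap number* is
$$\max_{x\in\mathbb R^n}\ \#\{k: g_k(x)<0\}.$$
It equals $1$ exactly when the hollows are non-intersecting.

Define
$$Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad M_k:=\begin{pmatrix}\omega_k&w_k^T\\w_k&W_k\end{pmatrix},$$
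and $\mathcal L(\mathcal H):=\{(x,X):M_k\bullet Y(x,X)\ge0\ \forall k\}$. The Shor relaxation $\mathcal S(\mathcal F)$ consists of $Y(x,X)\succeq0$ and the constraints of $\mathcal F$ with $xx^T$ replaced by $X$. It contains $\mathcal C(\mathcal F):=\operatorname{conv}\{(x,xx^T):x\in\mathcal F\}$, and any closed convex set $\mathcal R(\mathcal F)$ between the two is a *valid SDP relaxation*. We use the same notation for $\mathcal G$. Yang, Anstreicher and Burer [17] proved that
$$\mathcal C(\mathcal G)=\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)\quad\text{for non-intersecting hollows.}\tag{1}$$

Equation (1) says that such hollows cost nothing in the strength of a relaxation. In this note, we ask what hollows cost an interior-point method. To minimize one quadratic with non-intersecting hollows, it suffices to locate the single hollow that matters [17]. When the relaxation is part of a larger conic model, however, many hollows may matter, and a barrier for the whole set is needed.

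Let $K$ be a closed convex set with nonempty interior, and let $\nu\ge1$. A *$\nu$-barrier* for $K$ is a convex $C^3$ function $f$ on $\operatorname{int}(K)$ that tends to $+\infty$ at the boundary and satisfies
$$|D^3f(y)[h,h,h]|\le2\|h\|_y^3,\qquad |Df(y)[h]|\le\sqrt\nu\,\|h\|_y,$$
where $\|h\|_y^2:=D^2f(y)[h,h]$. Starting near the central path, a path-following method reduces the duality gap by a constant factor in $O(\sqrt\nu)$ Newton steps [12]. We write $\vartheta(K)$ for the infimum of the possible values of $\nu$. The following facts are standard.

**Proposition 1** (cf. [9, 11, 12]) *Let $f$ be a $\nu$-barrier for $K$, and let $y\in\operatorname{int}(K)$.*

(a) *$Df(y)[z-y]\le\nu$ for all $z\in K$.*

(b) *If $\|h\|_y<1$, then $y+h\in\operatorname{int}(K)$ and $\|u\|_{y+h}\le\|u\|_y/(1-\|h\|_y)$ for all $u$.*

(c) *With $\rho(t):=t-\log(1+t)$, we have $\rho(\|h\|_y)\le f(y+h)-f(y)-Df(y)[h]\le\rho(-\|h\|_y)$. The first inequality requires $y+h\in\operatorname{int}(K)$, and the second requires $\|h\|_y<1$.*

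(d) *If $K$ contains no line, then $\|\cdot\|_y$ is a norm and $\vartheta(K)\le\dim K$.*

(e) *Barriers and their parameters add under intersections with nonempty interior. Barriers are preserved by affine substitutions whose range meets the interior. The function $-\log\det$ is an $r$-barrier for the positive semidefinite matrices of order $r$.*

Thus the usual barrier for $\mathcal L(\mathcal H)\cap\{Y(x,X)\succeq0\}$ has parameter at most $n+1+l$, while part (d) gives $n(n+3)/2$. When $l\ge n^2$, neither bound is better than order $n^2$, even for non-intersecting hollows.

Our two main results determine the correct order. First, for overlap number at most $\kappa$, we give an explicit barrier with parameter $O(\kappa n)$, whatever the number, sizes and shapes of the ellipsoids; see Theorem 1. Second, we construct hollows in a ball for which every barrier has parameter $\Omega(n\min\{\kappa,n\})$; see Theorem 2 and Corollary 2. The overlap number therefore multiplies the dimension. One might have expected $n+\kappa$, since Lemma 2 below shows that only $O(\kappa)$ constraints are close to active at any point of the relaxation.

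Non-intersecting constraints have been studied extensively for the exactness of relaxations [2, 3, 6, 7, 17], but to our knowledge their effect on barrier parameters has not been considered. The volumetric and Lee–Sidford barriers [8, 16] and their matrix versions [1, 14] trade constraints for variables, of which there are order $n^2$ here. Ignoring distant constraints is a familiar idea, used in constraint-reduced interior-point methods [15] and in the truncated logarithms of contact simulation [10]. Our construction makes the truncation threshold vary with the point so that self-concordance survives. The standard lower bounds on $\vartheta$ come from a corner of the set or from lines through one interior point [5, 11, 12]. Ours accumulates along a closed path that visits many scales.

As an addendum, Section 4 extends the upper bound for $\kappa=1$ from the semidefinite cone to any closed convex set without lines.

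## 2 A Barrier Independent of the Number of Hollows

We begin with a general rule for truncating logarithms. Fix once and for all a smooth function $\psi:(0,\infty)\to[0,\infty)$ with
$$\psi(t)=-\log t\quad(t\le\tfrac1{24}),\qquad \psi(t)=0\quad(t\ge\tfrac1{12}).$$

**Lemma 1** *For each $c\ge1$ there is a constant $\gamma=\gamma(c)$ with the following property. Let $f$ be a $\nu$-barrier for $K$. Let $s_1,\dots,s_l$ be nonconstant affine functions such that $K':=\{y\in K:s_k(y)\ge0\ \forall k\}$ has nonempty interior. Let $\kappa\ge1$, and let $\sigma_1,\dots,\sigma_l$ be positive $C^3$ functions on $\operatorname{int}(K)$. Suppose that, for all $y\in\operatorname{int}(K')$, all $h$ and all $k$,*

(i) *$|Ds_k[h]|\le c\,\sigma_k(y)\|h\|_y$;*

(ii) *$|D^p(\log\sigma_k)(y)[h,\dots,h]|\le c\|h\|_y^p$ for $p=1,2,3$;*

(iii) *at most $c\kappa$ indices satisfy $s_k(y)\le\sigma_k(y)/12$.*

*Then $\Phi:=\gamma\kappa f+\sum_k\psi(s_k/\sigma_k)$ is a $5\gamma\kappa\nu$-barrier for $K'$.*

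*Proof* At a boundary point of $K'$, either $f\to\infty$, or the point lies in $\operatorname{int}(K)$ and some $s_k/\sigma_k\to0$. Since $\psi\ge0$, we have $\Phi\to\infty$ in both cases.

Fix $y\in\operatorname{int}(K')$ and $h$. Put $b:=\|h\|_y$ and $a_k:=Ds_k[h]/s_k(y)$. We differentiate along $y+\tau h$ at $\tau=0$, and divide the indices into three classes according to $t_k:=s_k(y)/\sigma_k(y)$.

- If $t_k>1/12$, the $k$th term vanishes near $y$.
- If $1/24\le t_k\le1/12$, then $|a_k|\le24cb$ by (i). Together with (ii), this bounds the $p$th derivative of $\log(s_k/\sigma_k)$ by a constant times $b^p$. By the chain rule, the same holds for $\psi(s_k/\sigma_k)$.
- If $t_k<1/24$, the $k$th term equals $-\log s_k+\log\sigma_k$ near $y$.

Let $J$ be the third class. By (ii) and (iii),
$$\Phi(y+\tau h)=\gamma\kappa f(y+\tau h)-\sum_{k\in J}\log s_k(y+\tau h)+e(\tau),$$
where $|e^{(p)}(0)|\le c_0\kappa b^p$ for $p=1,2,3$, and $c_0\ge c$ depends only on $c$. Take $\gamma:=\max\{2c_0,13\}$ and put $a^2:=\sum_{k\in J}a_k^2$ with $a\ge0$. Then
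$$\begin{aligned}
|D\Phi(y)[h]|&\le\tfrac32\gamma\kappa\sqrt\nu\,b+\sqrt{c\kappa}\,a,\\
D^2\Phi(y)[h,h]&\ge\tfrac12\gamma\kappa b^2+a^2,\\
|D^3\Phi(y)[h,h,h]|&\le\tfrac52\gamma\kappa b^3+2a^3 .
\end{aligned}$$
The second line shows that $\Phi$ is convex. Because $\gamma\kappa\ge13$, we have $\frac52\gamma\kappa\le2(\gamma\kappa/2)^{3/2}$, and so
$$|D^3\Phi(y)[h,h,h]|\le2\big(\tfrac12\gamma\kappa b^2\big)^{3/2}+2a^3\le2\big(D^2\Phi(y)[h,h]\big)^{3/2}.$$
Finally, the Cauchy–Schwarz inequality gives
$$(D\Phi(y)[h])^2\le\big(\tfrac92\gamma\kappa\nu+c\kappa\big)D^2\Phi(y)[h,h]\le5\gamma\kappa\nu\,D^2\Phi(y)[h,h].\qquad\square$$

We apply Lemma 1 to the cone
$$\mathcal K(\mathcal H):=\{Y\succeq0: M_k\bullet Y\ge0\ \forall k\}$$
with
$$s_k(Y):=M_k\bullet Y,\qquad \sigma_k(Y):=\sqrt{\operatorname{trace}(M_kYM_kY)}=\|Y^{1/2}M_kY^{1/2}\|_F .$$
The ratio $s_k/\sigma_k$ is the distance from $Y$ to the $k$th hyperplane in the local norm of $-\log\det$.

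The next lemma shows that few hyperplanes can be close to $Y$. Its proof is the usual fourth-moment argument, applied to Gaussian quadratic forms as in [4].

**Lemma 2** *Suppose the overlap number is at most $\kappa$. If $Y\in\mathcal K(\mathcal H)$ and $Y\succ0$, then at most $288\kappa$ indices satisfy $s_k(Y)\le\sigma_k(Y)/12$.*

*Proof* Let $\zeta=(\zeta_0,\bar\zeta)\in\mathbb R\times\mathbb R^n$ be Gaussian with mean $0$ and covariance $Y$. Almost surely $\zeta_0\ne0$, and then $\zeta^TM_k\zeta=\zeta_0^2\,g_k(\bar\zeta/\zeta_0)$. Hence
$$\sum_k\Pr(\zeta^TM_k\zeta<0)\le\kappa .$$
It suffices to show that each index in the statement contributes at least $1/288$.

Drop the subscript $k$ and put $V:=\zeta^TM\zeta-s$. Then $V$ is distributed as $\sum_i\lambda_i(\eta_i^2-1)$, where the $\eta_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of $Y^{1/2}MY^{1/2}$. Therefore
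$$\mathbb EV=0,\qquad \mathbb EV^2=2\sigma^2,\qquad \mathbb EV^4=12\sigma^4+48\sum_i\lambda_i^4\le60\sigma^4 .$$
Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge\sigma/3$. Since $\mathbb EV=0$ and $0\le s\le\sigma/12$,
$$\frac\sigma6\le\mathbb E\max\{-V,0\}\le s+\mathbb E\big[|V|\,\mathbf 1_{\{V<-s\}}\big]\le\frac\sigma{12}+\sigma\sqrt{2\Pr(V<-s)} .$$
Thus $\Pr(\zeta^TM\zeta<0)=\Pr(V<-s)\ge1/288$. $\square$

**Theorem 1** *There is an absolute constant $\gamma$ such that, if $\mathcal H$ has nonempty interior and the overlap number is at most $\kappa$, where $\kappa\ge1$, then*
$$\Phi(Y):=-\gamma\kappa\log\det Y+\sum_{k=1}^l\psi\!\left(\frac{M_k\bullet Y}{\sqrt{\operatorname{trace}(M_kYM_kY)}}\right)$$
*is a $\gamma\kappa(n+1)$-barrier for $\mathcal K(\mathcal H)$. At each point, at most $288\kappa$ terms of the sum are nonzero. The result holds for arbitrary nonzero quadratics $g_k$, convex or not.*

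*Proof* The moment matrix of the uniform distribution on a ball in $\mathcal H$ lies in the interior of $\mathcal K(\mathcal H)$. We verify the hypotheses of Lemma 1 with $f=-\log\det$ and $c=288$. Condition (iii) is Lemma 2.

For $Y\succ0$ and a symmetric direction $H$, put $\tilde M:=Y^{1/2}M_kY^{1/2}$ and $\tilde H:=Y^{-1/2}HY^{-1/2}$. Then $b:=\|H\|_Y=\|\tilde H\|_F$, and $|M_k\bullet H|=|\tilde M\bullet\tilde H|\le\sigma_k(Y)\,b$. This is (i). Next,
$$\frac{\sigma_k(Y+\tau H)^2}{\sigma_k(Y)^2}=1+2\alpha\tau+\beta\tau^2,\qquad
\alpha:=\frac{\operatorname{trace}(\tilde M^2\tilde H)}{\|\tilde M\|_F^2},\quad
\beta:=\frac{\operatorname{trace}((\tilde M\tilde H)^2)}{\|\tilde M\|_F^2},$$
where $|\alpha|\le b$ and $|\beta|\le b^2$. The first three derivatives of $\log\sigma_k(Y+\tau H)$ at $\tau=0$ are
$$\alpha,\qquad \beta-2\alpha^2,\qquad 8\alpha^3-6\alpha\beta .$$
They are bounded in absolute value by $b$, $3b^2$ and $14b^3$, which gives (ii).

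Hence $\Phi$ is a barrier. To identify its parameter, note that $\Phi(tY)=\Phi(Y)-\nu\log t$ with $\nu:=\gamma\kappa(n+1)$. Differentiating this identity gives $D\Phi(Y)[H]=-D^2\Phi(Y)[Y,H]$ and $D^2\Phi(Y)[Y,Y]=\nu$. The Cauchy–Schwarz inequality then yields $(D\Phi(Y)[H])^2\le\nu\,D^2\Phi(Y)[H,H]$. $\square$

**Corollary 1** *Let $\mathcal R(\mathcal F)$ be a valid SDP relaxation of $\mathcal F$. If the hollows have overlap number at most $\kappa$, then*
$$\vartheta\big(\mathcal R(\mathcal F)\cap\mathcal L(\mathcal H)\big)\le\vartheta(\mathcal R(\mathcal F))+\gamma\kappa(n+1).$$
*In particular, $\vartheta(\mathcal C(\mathcal G))\le\vartheta(\mathcal C(\mathcal F))+\gamma(n+1)$ for non-intersecting hollows.*

*Proof* The intersection contains $\mathcal C(\mathcal G)$, which has nonempty interior because $\mathcal G$ does. Add $\Phi(Y(x,X))$ to a barrier for $\mathcal R(\mathcal F)$. The second claim follows from (1). $\square$

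We close this section with a comment on computation. Evaluating $\Phi$ and its first two derivatives takes time polynomial in $n$ and linear in $l$, and only $O(\kappa)$ hollows enter each Newton system. The constant $\gamma$ supplied by the proof is large, and we make no claim about practical performance.

## 3 Lower Bounds

Call a closed convex set $K$ with nonempty interior, in a space of any finite dimension, a *formulation of $\mathcal G$* if some affine map $\pi$ satisfies
$$\mathcal C(\mathcal G)\subseteq\pi(K)\subseteq\mathcal S(\mathcal G).$$
This includes every valid SDP relaxation of $\mathcal G$, with or without auxiliary variables. We bound $\vartheta(K)$ from below by following a barrier around a closed path. Two elementary estimates control the individual steps.

**Lemma 3** *Let $f$ be a $\nu$-barrier for $K$. Suppose $y,y'\in\operatorname{int}(K)$ and $y=cy'+(1-c)z$, where $z\in K$ and $0<c<1$. Then*
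$$f(y')-f(y)\ge-\nu\log(1/c).\tag{2}$$
*Moreover, if $s$ is affine, nonnegative on $K$ and not identically zero, then*
$$f(y')-f(y)\ge\log\frac{s(y)}{s(y')}-\frac\nu c-1.\tag{3}$$

*Proof* By Proposition 1(a), the derivative of $t\mapsto f(y'+t(z-y'))$ is at most $\nu/(1-t)$. Integrating over $[0,1-c]$ gives (2).

Since $s>0$ on $\operatorname{int}(K)$, Proposition 1(b) implies $|Ds[h]|\le s(\bar y)\|h\|_{\bar y}$ at every interior point $\bar y$. Hence $f+\log s$ is convex, and
$$f(y')+\log s(y')\ge f(y)+\log s(y)+Df(y)[y'-y]+\frac{s(y')-s(y)}{s(y)} .$$
The last term is at least $-1$. Also $y'-y=-\frac{1-c}{c}(z-y)$, so $Df(y)[y'-y]\ge-\nu/c$ by Proposition 1(a). This proves (3). $\square$

Our paths are obtained by changing weights on a finite set $P\subset\mathcal G$. A *weight vector* is a vector $\mu\in(0,1]^P$ with at least one coordinate equal to $1$. For a quadratic $q$, write $\mu(q):=\sum_{p\in P}\mu_p\,q(p)$. Call $q$ a *test function* if it is one of the $g_k$ or the square of an affine function.

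**Lemma 4** *Let $K$ be a formulation of $\mathcal G$ with a $\nu$-barrier, and let $P\subset\mathcal G$ have $N$ points. Let $\mu^0,\mu^1,\dots,\mu^L=\mu^0$ be weight vectors, and put*
$$\Lambda_r:=\max_p\ \mu^r_p/\mu^{r-1}_p\ \ge1 .$$
*Let $I$ be a set of steps $r$ with $\Lambda_r=1$. For $r\in I$, let $q_r$ be a test function with $\mu^r(q_r)>0$. Then*
$$\sum_{r\in I}\log\frac{\mu^{r-1}(q_r)}{\mu^r(q_r)}\ \le\ \nu\sum_{r=1}^L\log\Lambda_r+L(N+1)(\nu+1).$$

*Proof* Let $f$ be the barrier. Choose $y_p\in K$ with $\pi(y_p)=(p,pp^T)$, a point $y^\circ\in\operatorname{int}(K)$, and $\eta\in(0,1]$. Define
$$y^r:=\frac{\eta y^\circ+\sum_p\mu^r_p\,y_p}{\eta+\sum_p\mu_p^r}\in\operatorname{int}(K).$$
The denominators lie in $[1,N+1]$. Hence, with $c_r:=1/((N+1)\Lambda_r)$, the coefficients of $y^\circ$ and of the $y_p$ in $y^{r-1}-c_ry^r$ are nonnegative and sum to $1-c_r$. So Lemma 3 applies with $y=y^{r-1}$ and $y'=y^r$.

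For $r\notin I$, inequality (2) gives
$$f(y^r)-f(y^{r-1})\ge-\nu\log\Lambda_r-\nu\log(N+1).$$
For $r\in I$, let $s$ be the linearization of $q_r$ composed with $\pi$. Then $s\ge0$ on $K$ and $s(y_p)=q_r(p)$, so (3) gives
$$f(y^r)-f(y^{r-1})\ge\log\frac{\eta s(y^\circ)+\mu^{r-1}(q_r)}{\eta s(y^\circ)+\mu^r(q_r)}-\log(N+1)-\nu(N+1)-1 .$$
The left-hand sides sum to zero because $y^L=y^0$. Add the inequalities, use $1+\log(N+1)\le N+1$, and let $\eta\to0$. $\square$

As a first application, every formulation of $\mathcal G$ satisfies
$$\vartheta(K)\ge n.\tag{4}$$
To see this, take $\bar x\in\operatorname{int}(\mathcal G)$ and $P=\{\bar x,\bar x+\delta e_1,\dots,\bar x+\delta e_n\}$ with $\delta$ small, and start with all weights equal to $1$. Lower the weights of the points $\bar x+\delta e_i$ to $\epsilon$ one at a time, testing with $(x_i-\bar x_i)^2$. Then restore them all in one step. Lemma 4 gives $n\log(1/\epsilon)\le\nu\log(1/\epsilon)+O(\nu+1)$, and $\epsilon\to0$ proves (4).

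By (4) and Theorem 1, $\vartheta(\mathcal C(\mathcal G))=\Theta(n)$ for every family of non-intersecting hollows in a ball.

The argument for (4) exploits the fact that weights are lowered one after another but restored simultaneously. Hollows allow the same saving to be made $\kappa$ times over in each coordinate direction.

**Theorem 2** *Let $1\le\kappa\le n-2$ and $d:=n-\kappa-1$. For every integer $T\ge1$ and every $\delta>0$, there are a ball $\mathcal F\subset\mathbb R^n$ and $l=\kappa dT$ ellipsoids in its interior, with overlap number $\kappa$, such that every formulation $K$ of $\mathcal G$ satisfies*
$$\vartheta(K)\ \ge\ \frac{(\kappa+5)\,dT}{4T+2d}-\delta .$$

*Proof* Let $0<\epsilon\le1/4$. All implied constants below depend only on $n$ and $T$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

*The hollows.* Write $x=(v,u,z)\in\mathbb R^d\times\mathbb R^\kappa\times\mathbb R$. For $1\le j\le d$, $0\le t\le T-1$ and $1\le i\le\kappa$, put $\xi:=\epsilon^{-2t}v_j$ and define
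$$g_{jti}(x):=\xi^2+(\xi+\epsilon u_i)^2-2\xi+(z-2j)^2+\epsilon^2\big(4+\|v\|^2+\|u\|^2\big).$$
Each $g_{jti}$ is strictly convex. It is negative at $(\tfrac12\epsilon^{2t}e_j,0,2j)$, so it defines a full-dimensional ellipsoid.

If $g_{jti}(x)<0$, then $\xi^2-2\xi+(z-2j)^2+4\epsilon^2<0$. This forces $|z-2j|<1$ and $2\epsilon^2<\xi<2$, that is,
$$|z-2j|<1,\qquad 2\epsilon^{2t+2}<v_j<2\epsilon^{2t}.$$
Thus $x$ determines $j$ and then $t$, and the overlap number is $\kappa$.

*The points.* The set $P$ has $d$ groups. Group $j$ consists of $o_j:=(0,0,2j)$ and, for $0\le t\le T-1$, the $\kappa+2$ points
$$\begin{aligned}
p_{jt0}&:=(-\epsilon^{2t}e_j,\,0,\,2j),\\
p_{jti}&:=(\epsilon^{2t}e_j,\,e_i,\,2j)\qquad(1\le i\le\kappa),\\
p_{jt,\kappa+1}&:=(\epsilon^{2t}e_j,\,0,\,2j).
\end{aligned}$$
Let $\mathcal F$ be a ball containing $P$ and all the ellipsoids in its interior.

On group $j$ we have $\xi u_i\ge0$ and
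$$g_{jti}=2\xi^2-2\xi+2\epsilon\xi u_i+\theta\epsilon^2\qquad\text{with }\theta\in[4,7].$$
On the other groups, $\xi=0$ and $(z-2j)^2\ge4$. The values of $g_{jti}$ on $P$ are therefore as follows.

| Point | $\xi$ | Value of $g_{jti}$ |
|---|---|---|
| any point outside group $j$ | $0$ | $\asymp1$ |
| $o_j$, or $p_{jt'i'}$ with $t'>t$ | $\lvert\xi\rvert\le\epsilon^2$ | $\asymp\epsilon^2$ |
| $p_{jt0}$ | $-1$ | $\asymp1$ |
| $p_{jti}$ | $1$ | $\asymp\epsilon$ |
| $p_{jti'}$ with $i'\notin\{0,i\}$ | $1$ | $\asymp\epsilon^2$ |
| $p_{jt'i'}$ with $t'<t$ | $16\le\lvert\xi\rvert\le\epsilon^{-2(T-1)}$ | positive and $O(\epsilon^{-4(T-1)})$ |

All these values are positive, so $P\subset\operatorname{int}(\mathcal G)$.

*The path.* There are $d$ phases, and each point is either *on* or *off*. During phase $j$, the weight of a point is the product of two factors:

- $1$ if the point is in group $j$, and $\epsilon^2$ otherwise;
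- $1$ if the point is on, and $\epsilon^{4T}$ if it is off.

We start in phase $1$ with all points on. In phase $j$, we switch off the points $p_{jti}$ one at a time, in lexicographic order of $(t,i)$ with $0\le i\le\kappa+1$. We then pass to phase $j+1$ in one step. After phase $d$, one last step returns to the initial weights. The point $o_j$ has weight $1$ throughout phase $j$, so all these vectors are weight vectors.

The switching steps have $\Lambda_r=1$, and they form the set $I$. Each of the $d-1$ changes of phase has $\Lambda_r=\epsilon^{-2}$, and the last step has $\Lambda_r\le\epsilon^{-4T-2}$. Hence
$$\sum_r\log\Lambda_r\le(4T+2d)\log(1/\epsilon).\tag{5}$$

*The test functions.* Fix $(j,t)$, and consider the steps that switch off $p_{jt0},\dots,p_{jt,\kappa+1}$. During these steps, the remaining points contribute $\asymp\epsilon^2$ in total to each $\mu(g_{jti})$. Indeed, $o_j$ contributes $4\epsilon^2$. The other groups have weights at most $\epsilon^2$, and the points of group $j$ with $t'>t$ have values $O(\epsilon^2)$. The points of group $j$ with $t'<t$ are off and contribute $O(\epsilon^4)$. We choose the tests as follows.

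1. When $p_{jt0}$ is switched off, $\mu(g_{jt1})$ falls from $\asymp1$ to $\asymp\epsilon$.
2. When $p_{jti}$ is switched off, for $1\le i\le\kappa$, $\mu(g_{jti})$ falls from $\asymp\epsilon$ to $\asymp\epsilon^2$.
3. When $p_{jt,\kappa+1}$ is switched off, $\mu(v_j^2)$ falls from at least $\epsilon^{4t}$ to a positive value that is $O(\epsilon^{4t+4})$. This is because every $p_{jt'i'}$ with $t'\le t$ then has weight $\epsilon^{4T}\le\epsilon^{4t+4}$, every one with $t'>t$ has $v_j^2\le\epsilon^{4t+4}$, and $v_j=0$ at all other points of $P$.

Each of the $dT$ pairs $(j,t)$ therefore contributes at least $(1+\kappa+4)\log(1/\epsilon)-O(1)$ to the left-hand side in Lemma 4. With (5), every $\nu$-barrier for $K$ satisfies
$$(\kappa+5)\,dT\log(1/\epsilon)\le\nu(4T+2d)\log(1/\epsilon)+C(\nu+1),$$
where $C$ depends only on $n$ and $T$. Taking $\epsilon$ sufficiently small proves the theorem. $\square$

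With $T=d$, the bound is $(\kappa+5)d/6-\delta$, so polynomially many hollows already give the full order. Combining Theorems 1 and 2 determines the worst case.

**Corollary 2** *Let $B(n,\kappa)$ be the supremum of $\vartheta(\mathcal S(\mathcal G))$ over all balls $\mathcal F\subset\mathbb R^n$, each given by one inequality, and all finite families of hollows in $\mathcal F$ with overlap number at most $\kappa$ and $\operatorname{int}(\mathcal G)\neq\emptyset$. Then*
$$\tfrac1{24}\,n\min\{\kappa,n\}\ \le\ B(n,\kappa)\ \le\ \min\big\{\gamma\kappa(n+1)+1,\ \tfrac12n(n+3)\big\}.$$
*Moreover, $B(n,1)\ge\frac32(n-2)$.*

*Proof* The first upper bound follows from Theorem 1 after adding one logarithm for the ball. The second is Proposition 1(d).

The lower bounds are trivial for $n\le2$. For $n\ge3$, apply Theorem 2 with $\kappa':=\min\{\kappa,\lfloor(n-1)/2\rfloor\}$, and let $T\to\infty$ and $\delta\to0$. This gives
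$$B(n,\kappa)\ge\tfrac14(\kappa'+5)(n-\kappa'-1).$$
Here $\kappa'+5\ge\frac12\min\{\kappa,n\}$ and $n-\kappa'-1\ge n/3$. The case $\kappa=1$ gives the last claim. $\square$

The elongated shape of the hollows in Theorem 2 is essential for large $\kappa$. If $\mathcal F$ and all the hollows are Euclidean balls, their linearized constraints involve only the $n+1$ variables $(x,\operatorname{trace}X)$. Parts (d) and (e) of Proposition 1 then give $\vartheta(\mathcal S(\mathcal G))\le2n+2$, whatever the overlap number.

## 4 Non-Intersecting Cuts of an Arbitrary Convex Set

Call the cuts $s_1\ge0,\dots,s_l\ge0$ *non-intersecting in $K$* if no point of $K$ violates two of them. Non-intersecting hollows give such cuts in any valid SDP relaxation. Indeed, for $j\ne k$ the S-lemma [13] supplies $\lambda\ge0$ with $M_j+\lambda M_k\succeq0$, so no $Y\succeq0$ violates both constraints. This suggests that the case $\kappa=1$ of Theorem 1 does not depend on the semidefinite cone.

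The obvious choice of $\sigma_k$ for a general barrier $f$ is the dual local norm of $Ds_k$. That function involves $D^2f$, so it need not be $C^3$, and self-concordance does not control its higher derivatives. We replace it by a comparable function defined from the values of $f$ alone.

We use the following partial minimization rule [11, 12]. Suppose $F(w,w')$ is a barrier for a set without lines whose sections at fixed $w$ are bounded. Then $\min_{w'}F(w,w')$ is $C^3$ and satisfies the self-concordance inequality for third derivatives on its domain.

**Lemma 5** *Let $f$ be a barrier for a set $K$ without lines, and let $s$ be a nonconstant affine function. Put $\alpha(y):=\max\{Ds[h]:\|h\|_y\le1\}$. There is a $C^3$ function $\sigma$ on $\operatorname{int}(K)$ such that*
$$\alpha/11\le\sigma\le\alpha/9,\qquad |D^p(\log\sigma)(y)[u,\dots,u]|\le C\|u\|_y^p\quad(p=1,2,3),$$
*where $C$ is an absolute constant.*

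*Proof* Define
$$\varphi(y,t):=\min\{f(y+h)+f(y-h):Ds[h]=t\},\qquad G(y,t):=\varphi(y,t)-2f(y).$$
For fixed $y$, the set $\{h:y\pm h\in K\}$ is bounded because $K$ has no lines. So the partial minimization rule applies to $\varphi$.

The function $G(y,\cdot)$ is convex and vanishes at $0$. By Proposition 1(c),
$$2\rho(t/\alpha(y))\le G(y,t)\le2\rho(-t/\alpha(y))\qquad(0\le t<\alpha(y)).$$
Since $\rho(-1/11)<1/200<\rho(1/9)$, there is a unique $\sigma(y)>0$ with $G(y,\sigma(y))=1/100$, and it lies between $\alpha(y)/11$ and $\alpha(y)/9$. Convexity gives $\partial_tG\ge1/(100\,\sigma(y))>0$ there. Hence $\sigma$ is $C^3$ by the implicit function theorem.

Fix $y$, and write $\alpha:=\alpha(y)$ and $\sigma:=\sigma(y)$. Let $\bar h$ be the minimizer defining $\varphi(y,\sigma)$. Then $2\rho(\|\bar h\|_y)\le1/100$, so $\|\bar h\|_y\le1/9$. Choose $e$ with $\|e\|_y=1$ and $Ds[e]=\alpha$, and let $\|u\|_y=1$. For $(a,b)$ near $(0,0)$,
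$$\varphi(y+au,\sigma+b\alpha)\le f(y+\bar h+au+be)+f(y-\bar h+au-be),\tag{6}$$
with equality at the origin. So the two sides have the same gradient there, and the Hessian of the right side dominates the positive semidefinite Hessian of the left side.

Consider
$$\Gamma(a,b):=G(y+au,\sigma+b\alpha).$$
Its partial derivatives of orders one to three at the origin are bounded by absolute constants, for the following reasons.

- By (6), the first derivatives are sums of terms $(Df(y\pm\bar h)-Df(y))[u]$ and $\pm(Df(y\pm\bar h)-Df(y))[e]$. These are bounded by Proposition 1(b), integrating the Hessian along the segments from $y$ to $y\pm\bar h$.
- The second derivatives are bounded by (6) and Proposition 1(b).
- Self-concordance of $\varphi$ and $f$ then bounds the third directional derivatives, and polarization bounds the mixed ones.

Moreover, $\partial_b\Gamma(0,0)\ge\alpha/(100\sigma)\ge9/100$. The function $b(a):=(\sigma(y+au)-\sigma)/\alpha$ satisfies $\Gamma(a,b(a))=1/100$. Differentiating this identity three times bounds $b'(0)$, $b''(0)$ and $b'''(0)$ by absolute constants. Since
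$$\log\sigma(y+au)=\log\alpha+\log\big(\sigma/\alpha+b(a)\big)$$
and $\sigma/\alpha\ge1/11$, the claimed bounds follow. $\square$

**Theorem 3** *There is an absolute constant $\gamma'$ with the following property. Let $K$ be a closed convex set without lines, and let $s_1\ge0,\dots,s_l\ge0$ be linear cuts that are non-intersecting in $K$. If $K':=\{y\in K:s_k(y)\ge0\ \forall k\}$ has nonempty interior, then*
$$\vartheta(K')\le\gamma'\,\vartheta(K).$$
*No constant smaller than $3/2$ has this property.*

*Proof* We may discard any constant $s_k$. Let $f$ be a $\nu$-barrier for $K$, and let $\alpha_k$ and $\sigma_k$ be the functions that Lemma 5 associates with $s_k$. Conditions (i) and (ii) of Lemma 1 hold with an absolute constant.

For condition (iii), we show that at most two indices satisfy $s_k(y)<\alpha_k(y)/2$ at any $y\in\operatorname{int}(K')$. Write $Ds_k[h]=\alpha_k(y)\langle e_k,h\rangle_y$, where $e_k$ is a unit vector in the local inner product. Among any three unit vectors, two have inner product at least $-1/2$. If three indices satisfied the inequality, let $e_j$ and $e_k$ be such a pair among them. The unit vector $e$ along $e_j+e_k$ has inner product at least $1/2$ with both. For $\theta<1$ close to $1$, the point $y-\theta e$ then lies in $K$ and violates both cuts, a contradiction.

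Lemma 1, with $\kappa=1$, now gives a barrier for $K'$ whose parameter is at most an absolute constant times $\nu$.

For the last claim, let $\mathcal F$ be a ball and take $K=\mathcal S(\mathcal F)$, so that $\vartheta(K)\le n+2$. Non-intersecting hollows give non-intersecting cuts with $K'=\mathcal S(\mathcal G)$. By Corollary 2, $\gamma'(n+2)\ge\frac32(n-2)$ for every $n$, and hence $\gamma'\ge3/2$. $\square$

By (1), Theorem 3 gives
$$\vartheta(\mathcal C(\mathcal G))\le\gamma'\,\vartheta(\mathcal C(\mathcal F))$$
for any number of non-intersecting hollows in any $\mathcal F$. Thus such hollows increase the optimal barrier parameter of the convex hull by at most a constant factor, and by Corollary 2 the increase cannot be bounded by an additive constant. We do not know whether $3/2$ is the correct asymptotic factor.
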